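\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\smax}{\sigma_\mathtt{max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\title{Nearly and Exactly Optimal Smoothings\\ of the Max Function in Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what should replace LogSumExp when the max function on $\R^d$ is smoothed in a norm other than the infinity norm. For every symmetric norm with $\|e_1\|=1$, we show that the least error of a convex $1$-smooth approximation is $S/2+\mathcal{O}(\sqrt{S})$, where $S=\sum_{j=1}^d 1/(j\|e_1+\dots+e_j\|^2)$. An explicit mixture of shifted entropies achieves this. We also characterize the norms for which the quadratic (sparsemax) smoothing is exactly optimal. Among $p$-norms, this happens if and only if $p\leq 2$ or $d\leq 3$. For $p>2$, the entmax smoothing with exponent $1+2/p$ is within an additive $1/3$ of optimal in every dimension.
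\end{abstract}

\section{Introduction}

We study how the best smoothing of the max function $\smax(x)=\max_{i=1,\dots,d}x_i$ depends on the norm used to measure smoothness. Throughout, $d\geq 2$ and $\|\cdot\|$ is a \emph{symmetric} norm on $\R^d$, meaning that it is unchanged by permuting coordinates or changing their signs. We normalize $\|e_1\|=1$ and write $\|\cdot\|_*$ for the dual norm. A convex function $f$ is a $\delta$-smoothing in this norm if
$$ \|\nabla f(x)-\nabla f(y)\|_*\leq\|x-y\| \quad\text{and}\quad |f(x)-\smax(x)|\leq\delta \qquad \forall x,y\in\R^d. $$
In the infinity norm, the centered LogSumExp function is a $\frac12\ln(d)$-smoothing, and Samakhoana and Grimmer~\cite{SG} showed that this is nearly the best possible. Both of the applications motivating their work also lead to other norms.

\noindent{\it (i) In nonsmooth optimization,} one minimizes $\max_i g_i(y)$ by running an accelerated method on a smoothed objective~\cite{Nesterov2005,Beck2012}. Suppose the $g_i$ are smooth and convex, and their Jacobian satisfies $\|J(y)z\|\leq M\|z\|_2$. The leading term in the cost of reaching accuracy $\epsilon$ is then proportional to $M\sqrt{\delta}/\epsilon$, and the norm is ours to choose. For instance, if each $g_i$ is $M$-Lipschitz and each variable appears in at most $k$ of them, the same $M$ is valid for
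\begin{equation}\label{eq:k-norm}
\|x\|=\max\{\|x\|_\infty,\ \|x\|_2/\sqrt{k}\}.
\end{equation}
Any reduction in $\delta$ that this larger norm allows therefore improves the guarantee.

\noindent{\it (ii) In neural network design,} the gradient of a smoothing turns scores into probabilities. Common choices include softmax, sparsemax~\cite{Martins2016}, and the entmax family between them~\cite{Peters2019}. One would like to know which notion of stability, if any, each of these is best for.

These maps are all generated by regularizers on the simplex $\Delta_d$. Let $x^{(j)}=(e_1+\dots+e_j)/j$, and let $u=x^{(d)}$ be the center of $\Delta_d$. Call $h\colon\Delta_d\to\R$ \emph{admissible} if it is continuous, permutation invariant, and $1$-strongly convex in $\|\cdot\|_*$. Such an $h$ is largest at $e_1$ and smallest at $u$. Following Nesterov~\cite{Nesterov2005}, it generates the smoothing
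\begin{equation}\label{eq:generated}
f(x)=\max_{\lambda\in\Delta_d}\{\ip{\lambda,x}-h(\lambda)\}+\tfrac12\left(h(e_1)+h(u)\right),
\end{equation}
whose error is $\frac12(h(e_1)-h(u))$. Conversely, the conjugate of any $\delta$-smoothing has domain $\Delta_d$ and takes values in $[-\delta,\delta]$ there. It is $1$-strongly convex~\cite[Theorem 5.26]{Beck2017} and continuous on $\Delta_d$~\cite[Theorem 10.2]{Rockafellar}, so its average over permutations is admissible. The least error of any smoothing is therefore
\begin{equation}\label{eq:dual}
\delta^\star=\begin{cases}\inf_h & \frac12\left(h(e_1)-h(u)\right)\\ \mathrm{s.t.} & h\text{ is admissible.}\end{cases}
\end{equation}
For the $p$-norm, we denote this value by $\delta^\star_p(d)$ and define $q$ by $1/p+1/q=1$. Our question is which features of a norm determine $\delta^\star$, and which smoothings attain it.

\subsection{Our Contributions}

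The closest earlier result is the following lower bound for $p$-norms.

\begin{proposition}[Samakhoana and Grimmer~\cite{SG}]\label{prop:SG}
For any $1\leq p\leq\infty$,
$$ \delta^\star_p(d)\geq\gamma_p(d):=\max_{1=j_0<\dots<j_k=d}\ \frac14\sum_{\ell=1}^k\|x^{(j_\ell)}-x^{(j_{\ell-1})}\|_q^2. $$
For $p=\infty$, equality holds when $d=2,3$, and $\gamma_\infty(d)/\ln(d)\to0.40726\ldots$ as $d\to\infty$.
\end{proposition}

The same authors solved the two-norm case exactly in~\cite{SG2}. For $2\leq p<\infty$, the standard regularizer $\frac{p-1}{2}\|\lambda\|_q^2$ is admissible~\cite{BCL} and gives
\begin{equation}\label{eq:classical}
\delta^\star_p(d)\leq\frac{p-1}{4}\left(1-d^{-2/p}\right).
\end{equation}
Our first result covers all symmetric norms. It shows that a single explicit sum determines $\delta^\star$, including its leading constant.

\begin{theorem}\label{thm:universal}
For any symmetric norm, let
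$$ S=\sum_{j=1}^d\frac{1}{j\,\|e_1+\dots+e_j\|^2}. $$
Then
$$ \max\left\{\frac{S}{2}-\sqrt{S},\ \frac{S}{32}\right\}\ \leq\ \delta^\star\ \leq\ \frac{S}{2}+\ln(S)+2. $$
\end{theorem}

Thus $\delta^\star$ is always within absolute constant factors of $S$, and $\delta^\star/S\to1/2$ along any sequence of norms with $S\to\infty$. For the norm~\eqref{eq:k-norm}, we have $S=\ln(k)+\mathcal{O}(1)$, so the optimal error is $(\frac12+o(1))\ln(k)$ uniformly in $d\geq k$. The theorem also says exactly when dimension-free smoothing is possible. For a symmetric norm on finitely supported sequences, $\delta^\star$ stays bounded as $d\to\infty$ if and only if the series defining $S$ converges. If $\|e_1+\dots+e_j\|$ grows like $(\ln j)^a$, this means $a>1/2$.

Next we turn to exact values. Define
\begin{equation}\label{eq:c}
c=\max\left\{\frac{\|v\|_*^2}{\|v\|_2^2}\ :\ v\neq0,\ \sum_{i=1}^d v_i=0\right\}.
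\end{equation}
This is the least constant making $\frac c2\|\lambda\|_2^2$ admissible. The resulting \emph{sparsemax smoothing} has error $\frac c4(1-\frac1d)$, and its gradient is the Euclidean projection of $x/c$ onto $\Delta_d$. Whether it is optimal depends only on a sign pattern. Call a vector a \emph{spike} if its entries sum to zero and exactly one of them is positive.

\begin{theorem}\label{thm:exact}
For any symmetric norm, the sparsemax smoothing is exactly optimal, that is,
$$ \delta^\star=\frac c4\left(1-\frac1d\right), $$
if and only if a spike attains the maximum in~\eqref{eq:c}. This holds for every symmetric norm when $d\leq3$. For the $p$-norm with $d\geq4$, it holds if and only if $p\leq2$.
\end{theorem}

This determines $\delta^\star_p(d)$ for all $1\leq p\leq2$ in every dimension. It also explains why the quadratic construction of~\cite{SG} is optimal for $d=2,3$ and no further. For $p=1$, one has $c=1-1/d$ and so $\delta^\star_1(d)=\frac14(1-1/d)^2$. For $2<q<\infty$, Holevo and Utkin~\cite{HU} conjectured that one of $e_1-e_2$ and $e_1-u$ maximizes $\|v\|_q/\|v\|_2$ over zero-sum vectors. They proved this for $d=3$, and Zhang~\cite{Zhang} proved it for $d\geq4$. None of our proofs use their result, but it puts our value in closed form:
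$$ \delta^\star_p(d)=\frac14\max\left\{2^{1-2/p}\left(1-\frac1d\right),\ \|e_1-u\|_q^2\right\},\qquad 1\leq p\leq2. $$

For $p\geq2$, consider the entmax smoothing generated by the negative Tsallis entropy
\begin{equation}\label{eq:tsallis}
h_\alpha(\lambda)=\frac{\sum_i\lambda_i^\alpha-1}{\alpha(\alpha-1)},\qquad \alpha=1+\frac2p.
\end{equation}
Its error is
$$ \tau_p(d)=\frac{p^2}{4(p+2)}\left(1-d^{-2/p}\right). $$
At $p=\infty$, we read these as their limits $\sum_i\lambda_i\ln(\lambda_i)$ and $\frac12\ln(d)$. The family thus runs from sparsemax to LogSumExp, and it is nearly optimal throughout.

\begin{theorem}\label{thm:entmax}
For any $2\leq p\leq\infty$ and $d\geq2$, the regularizer $h_\alpha$ is admissible for the $p$-norm, and
$$ \tau_p(d)-\frac13\left(1-\frac2p\right)\ \leq\ \delta^\star_p(d)\ \leq\ \tau_p(d). $$
\end{theorem}

The upper bound is strictly below~\eqref{eq:classical} for every $2<p<\infty$. The gap between our two bounds never exceeds $1/3$, while $\tau_p(d)$ grows like $\min\{p,\ln d\}$. We do not determine the exact value when $p>2$ and $d\geq4$, and we do not claim that the $\sqrt S$ term in Theorem~\ref{thm:universal} is sharp.

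\subsection{Related Works}

\noindent{\bf Constructions of Smoothings.} Quadratic and entropic regularizers for the max function appear in~\cite{Nesterov2005}, and Tsallis regularizers in~\cite{Peters2019,Blondel2020}. Our contribution for these known smoothings is to compare them with all others. The constant~\eqref{eq:c} and shifted entropies were both used for the infinity norm in~\cite{SG}. The regularizer behind Theorem~\ref{thm:universal} mixes such entropies, with shifts and weights read off from the norm. In a related problem, Epasto et al.~\cite{Epasto2020} built piecewise linear maps into the simplex whose Lipschitz constants, at fixed accuracy, are $\mathcal{O}(\min\{p,\ln d\})$.

\noindent{\bf Optimal Regularizers in Online Learning.} Problem~\eqref{eq:dual} asks for the best strongly convex regularizer for online linear optimization over the simplex. Building on Pisier's renorming theorem~\cite{Pisier}, Srebro, Sridharan, and Tewari~\cite{SST} related such regularizers to martingale inequalities. Gatmiry, Schneider, and Jegelka~\cite{GSJ} gave an algorithm computing regularizers that are optimal up to constant factors. Those results treat general convex sets, whereas ours give explicit values on the simplex. For the infinity norm, the leading constant $1/2$ can also be obtained from the random walk argument of~\cite{Cesa1997}.

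\noindent{\bf Directional Convexity.} Our lower bounds rest on the fact that a function cannot be maximized inside a segment along which it is strictly convex. This is a standard tool in the study of separately convex and rank-one convex hulls; see Tartar~\cite{Tartar} and Matou\v{s}ek and Plech\'a\v{c}~\cite{MP}. The work here lies in constructing suitable sets and test functions on the simplex.

\noindent{\bf Generalization to the Maximum Eigenvalue Function.} Applying $\|\cdot\|$ to eigenvalues gives a norm on symmetric matrices. The bounds of Theorems~\ref{thm:universal} and~\ref{thm:entmax}, and the ``if'' direction of Theorem~\ref{thm:exact}, hold unchanged for smoothing the maximum eigenvalue in this norm. As in~\cite{SG}, lower bounds transfer by restricting to diagonal matrices.

For the upper bounds, each of our three regularizers has the form $\sum_i\varphi(\lambda_i)$. We replace it by $\tr\varphi(\Lambda)$ on positive semidefinite matrices of unit trace, which has the same range. Strong convexity is immediate in the quadratic case. In the other cases, $\varphi''$ is a positive mixture of functions $1/(t+\mu)$ with $\mu\geq0$. The second derivative in a traceless direction $V$ is then the same mixture of $Q(\Lambda+\mu I)$, where $Q(A)=\int_0^\infty\tr[(V(A+sI)^{-1})^2]\,ds$. Lieb~\cite{Lieb} showed that $Q$ is convex on positive definite matrices. Work in a basis where $V$ is diagonal, and average $\Lambda$ over conjugations by diagonal sign matrices. This bounds the second derivative below by $\sum_i\varphi''(\Lambda_{ii})V_{ii}^2$, to which the vector inequalities apply.

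\subsection{Lower Bounds as a Maximum Principle}

We first describe the ideas informally. The bound $\gamma_p(d)$ compares values of $h$ at finitely many points $x^{(j)}$. We instead compare $h$ with a test function $\phi$. Suppose that every point other than a vertex has \emph{one} direction $v$ in which $\phi$ has curvature less than $\|v\|_*^2$. An admissible $h$ has at least that much curvature in \emph{every} direction, so $h-\phi$ can only be maximized at a vertex. Hence $h$ rises from $u$ to $e_1$ by at least as much as $\phi$ does.

For Theorem~\ref{thm:exact}, $\phi$ is the quadratic itself, and we may use only maximizers of~\eqref{eq:c} as directions. These generally leave the simplex at its boundary, so we need a smaller set on which they suffice. Spikes enter because they are exactly the directions along which one can arrive at a vertex from within $\Delta_d$. For Theorem~\ref{thm:entmax}, $\phi$ is a bounded perturbation of $h_\alpha$, and $v$ moves mass between two nearly balanced groups of coordinates.

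Finally, on vectors with $j$ nonzero entries, the dual norm is at least the one-norm divided by $\|e_1+\dots+e_j\|$. Shrinking the support of $x^{(j)}$ by a large factor $R$ must therefore raise $h$ by about $\ln(R)/\|e_1+\dots+e_j\|^2$. Adding these increments over all scales produces $S$.

\section{Proof of Theorem~\ref{thm:universal} -- A Formula for Every Symmetric Norm}

Let $\xi_j=1/\|e_1+\dots+e_j\|$, so that $S=\sum_j\xi_j^2/j\geq1$. A symmetric norm is monotone in the absolute values of the coordinates. Hence $1=\xi_1\geq\dots\geq\xi_d$, and the $j$th largest absolute entry of any unit vector is at most $\xi_j$. It follows that
\begin{equation}\label{eq:dual-upper}
\|v\|_*\leq\sum_{j=1}^d\xi_j|v_j|\qquad\text{whenever }|v_1|\geq\dots\geq|v_d|.
\end{equation}
In the other direction, pairing $v$ with $\xi_n\,\mathrm{sign}(v)$ gives
\begin{equation}\label{eq:dual-lower}
\|v\|_*\geq\xi_n\|v\|_1\qquad\text{whenever $v$ has at most $n$ nonzero entries.}
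\end{equation}

We begin with the upper bound. Set $\xi_{d+1}=0$, and for $\ell=1,\dots,d$ define
$$ w_\ell=\xi_\ell^2-\xi_{\ell+1}^2,\qquad \mu_\ell=\frac{\xi_\ell^2}{\ell S^2}. $$
The weights $w_\ell$ are nonnegative and sum to one. The shifts $\mu_\ell$ are decreasing and sum to $1/S$.

\begin{lemma}\label{lem:mixture}
The function
$$ h(\lambda)=\left(1+\frac1S\right)\sum_{\ell=1}^d w_\ell\sum_{i=1}^d(\lambda_i+\mu_\ell)\ln(\lambda_i+\mu_\ell) $$
is admissible and satisfies $h(e_1)-h(u)\leq S+2\ln(S)+4$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Write $h(\lambda)=\sum_i\varphi(\lambda_i)$. For any $j$, keeping only the terms with $\ell\geq j$ shows that
$$ \varphi''(t)=\left(1+\frac1S\right)\sum_{\ell=1}^d\frac{w_\ell}{t+\mu_\ell}\geq\left(1+\frac1S\right)\frac{\xi_j^2}{t+\mu_j}. $$
Fix $\lambda\in\Delta_d$ and $v\in\R^d$, and relabel coordinates so that $|v_1|\geq\dots\geq|v_d|$. By~\eqref{eq:dual-upper} and the Cauchy--Schwarz inequality,
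$$ \|v\|_*^2\leq\left(\sum_j(\lambda_j+\mu_j)\right)\left(\sum_j\frac{\xi_j^2v_j^2}{\lambda_j+\mu_j}\right)\leq\sum_j\varphi''(\lambda_j)v_j^2, $$
since the first factor equals $1+1/S$. So $h$ is admissible.

Subtracting an affine function from $\varphi$ changes $h$ by a constant on $\Delta_d$. We may thus assume $\varphi(0)=\varphi'(0)=0$, in which case $h(u)\geq0$ and
$$ h(e_1)=\varphi(1)\leq\int_0^1\varphi''(t)\,dt=\left(1+\frac1S\right)\sum_\ell w_\ell\ln\left(1+\frac1{\mu_\ell}\right). $$
Now $1+1/\mu_\ell\leq(1+\ell)S^2/\xi_\ell^2$, and
$$ \sum_\ell w_\ell\ln(1+\ell)\leq\sum_\ell w_\ell\sum_{j\leq\ell}\frac1j=S,\qquad \sum_\ell w_\ell\ln\frac1{\xi_\ell^2}\leq\int_0^1\ln\frac1y\,dy=1. $$
Therefore $h(e_1)-h(u)\leq(1+1/S)(S+2\ln(S)+1)\leq S+2\ln(S)+4$, where the last step uses $2\ln(S)+1\leq2S$.
\end{proof}

By~\eqref{eq:dual}, this proves the upper bound. For the lower bound, we embed one copy of the infinity norm problem at each scale. The case $R=2$ below is the dyadic case of the argument in~\cite{SG}.

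\begin{lemma}\label{lem:scales}
For an integer $R\geq2$, let $T=\sum\xi_{R^k}^2$, summed over all $k\geq1$ with $R^k\leq d$. Then
$$ \delta^\star\geq T\,\delta^\star_\infty(R)\qquad\text{and}\qquad S\leq1+(1+T)\ln(R). $$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Let $h$ be admissible and let $n=R^k\leq d$ with $k\geq1$. Divide the first $n$ coordinates into $R$ equal blocks, and let $y^{(i)}$ be the uniform distribution on block $i$. The linear map $\nu\mapsto\sum_i\nu_iy^{(i)}$ preserves the one-norm. So by~\eqref{eq:dual-lower}, the function $\nu\mapsto\xi_n^{-2}h(\sum_i\nu_iy^{(i)})$ on $\Delta_R$ is admissible for the infinity norm on $\R^R$. Applying~\eqref{eq:dual} to it gives
$$ h(x^{(n/R)})-h(x^{(n)})\geq2\xi_n^2\,\delta^\star_\infty(R). $$
Summing over $k$, the left side telescopes to at most $h(e_1)-h(u)$. This proves the first claim. For the second, the term $j=1$ of $S$ equals one, and for each $k\geq0$ with $R^k\leq d$, the terms with $R^k<j\leq R^{k+1}$ total at most $\xi_{R^k}^2\ln(R)$.
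\end{proof}

We now use two cases of Theorems~\ref{thm:exact} and~\ref{thm:entmax}, whose proofs do not depend on this section:
$$ \delta^\star_\infty(2)=\tfrac14,\qquad \delta^\star_\infty(R)\geq\tfrac12\ln(R)-\tfrac13. $$
First take $R=2$. Since $T\geq\xi_2^2\geq1/4$, we have $S\leq(4+5\ln2)T\leq8T$, and so $\delta^\star\geq T/4\geq S/32$.

The remaining bound $\delta^\star\geq S/2-\sqrt S$ is trivial for $S\leq4$. For $S>4$, take $R=\lceil\exp(\sqrt S)\rceil$ and $b=\ln(R)$, so that $\sqrt S\leq b\leq\sqrt S+1/3$. Lemma~\ref{lem:scales} gives
$$ 2\delta^\star\geq\left(b-\frac23\right)\left(\frac{S-1}{b}-1\right)=S-\frac13-b-\frac{2(S-1)}{3b}\geq S-\frac53\sqrt S-\frac23\geq S-2\sqrt S. $$
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:exact} -- When Sparsemax is Exactly Optimal}

We start with the maximum principle, which is also used in the next section.

\begin{lemma}\label{lem:max}
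Let $K\subseteq\Delta_d$ be a compact set containing $u$, and let $\phi\colon\Delta_d\to\R$ be continuous and permutation invariant. Suppose that for each $\lambda\in K\setminus\{e_1,\dots,e_d\}$, there is some $v\neq0$ such that
\begin{enumerate}
\item[(a)] $\lambda+tv\in K$ for all sufficiently small $|t|$, and
\item[(b)] $t\mapsto\phi(\lambda+tv)$ is twice differentiable at $0$, with second derivative at most $\|v\|_*^2$.
\end{enumerate}
Then $\delta^\star\geq\frac12(\phi(e_1)-\phi(u))$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $h$ be admissible, let $0<\eta<1$, and let $\lambda$ maximize $F=h-\eta\phi$ over $K$. If $\lambda$ were not a vertex of $\Delta_d$, then strong convexity and (b) would give
$$ F(\lambda+tv)+F(\lambda-tv)-2F(\lambda)\geq(1-\eta)t^2\|v\|_*^2-o(t^2)>0 $$
for small $t\neq0$. By (a), this contradicts maximality. So $\lambda$ is a vertex, and permutation invariance yields $F(e_1)\geq F(u)$. Letting $\eta\to1$ and applying~\eqref{eq:dual} completes the proof.
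\end{proof}

The key step is to build a set on which the permutations of a single spike supply all the needed directions. Fix $\pi_1>\dots>\pi_{d-1}>0$ summing to one, and let $P_k=\pi_1+\dots+\pi_k$. Writing $\lambda_{(1)}\geq\dots\geq\lambda_{(d)}$ for the sorted entries of $\lambda$, define
\begin{equation}\label{eq:K}
K=\left\{\lambda\in\Delta_d\ :\ \lambda_{(2)}+\dots+\lambda_{(k+1)}\leq P_k\,(1-\lambda_{(1)})\ \text{ for }k=1,\dots,d-1\right\}.
\end{equation}
This set is compact, and it contains $u$ because $P_k\geq k/(d-1)$. For $\lambda\in\Delta_d$, the constraints say that $(\lambda_{(2)},\dots,\lambda_{(d)})$ is majorized by $(1-\lambda_{(1)})\pi$. By Rado's theorem~\cite{MOA}, this holds exactly when $(\lambda_{(2)},\dots,\lambda_{(d)})$ is a nonnegative combination of permutations of $\pi$.

\begin{lemma}\label{lem:segments}
For each $\lambda\in K\setminus\{e_1,\dots,e_d\}$, some permutation $v$ of $(1,-\pi)$ satisfies $\lambda+tv\in K$ for all sufficiently small $|t|$.
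\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:segments}]
Assume $\lambda_1\geq\dots\geq\lambda_d$, so $0<\lambda_1<1$. Write $(\lambda_2,\dots,\lambda_d)$ as a nonnegative combination of permutations of $\pi$, and let $\pi'$ be one with a positive coefficient. Set $v=(1,-\pi')$ and $\lambda^t=\lambda+tv$. For small $|t|$, the last $d-1$ entries of $\lambda^t$ still form such a combination, and $\lambda^t\in\Delta_d$. Hence $\lambda^t\in K$ as long as its first entry is a largest one. This settles small $t\geq0$. It also settles small $t<0$ if $\lambda_1>\lambda_2$.

It remains to consider small $t<0$ when the largest entry of $\lambda$ has multiplicity $m\geq2$. We check each constraint in~\eqref{eq:K}. If $k<m-1$, then
$$ \lambda_2+\dots+\lambda_{k+1}=\frac{k}{m-1}(\lambda_2+\dots+\lambda_m)\leq\frac{k}{m-1}P_{m-1}(1-\lambda_1)<P_k(1-\lambda_1), $$
because $\pi$ is strictly decreasing. This constraint is slack at $\lambda$, so it holds at $\lambda^t$.

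If $k\geq m-1$, rewrite the constraint as
\begin{equation}\label{eq:rewritten}
\left(\lambda_{(1)}+\dots+\lambda_{(k+1)}\right)-(1-P_k)\lambda_{(1)}\leq P_k.
\end{equation}
Let $I$ index $k+1$ largest entries of $\lambda^t$. For small $|t|$, the first $m$ entries of $\lambda^t$ exceed all others, so $1\in I$ and $\sum_{i\in I}v_i\geq0$. Since $t<0$,
$$ \sum_{i\in I}\lambda^t_i\leq\sum_{i\in I}\lambda_i\leq\lambda_{(1)}+\dots+\lambda_{(k+1)}. $$
Moreover, $\lambda^t_{(1)}\geq\lambda^t_2\geq\lambda_2=\lambda_{(1)}$. Thus the left side of~\eqref{eq:rewritten} is no larger at $\lambda^t$ than at $\lambda$.
\end{proof}

Let $v=(1,-\pi)$, and apply Lemma~\ref{lem:max} with this $K$ and $\phi(\lambda)=\frac12(\|v\|_*^2/\|v\|_2^2)\|\lambda\|_2^2$. Condition (b) holds with equality along every permutation of $v$, so
\begin{equation}\label{eq:spike-bound}
\delta^\star\geq\frac{\|v\|_*^2}{4\|v\|_2^2}\left(1-\frac1d\right).
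\end{equation}
Up to scaling and permutation, every spike is a limit of such vectors $(1,-\pi)$. By continuity,~\eqref{eq:spike-bound} holds for all spikes, which proves the ``if'' direction of the theorem. For the converse, we improve on the quadratic using the following perturbation.

\begin{lemma}\label{lem:bump}
Let $\mathcal M$ be a compact set of zero-sum vectors with $\|v\|_2=1$, each having at least two positive and two negative entries. There is a continuous, permutation invariant $G\colon\Delta_d\to\R$ with $G(e_1)=0<G(u)$ such that, on the relative interior of $\Delta_d$, the function $G$ is smooth, has bounded second derivatives, and satisfies $\nabla^2G(\lambda)[v,v]\geq0$ for all $v\in\mathcal M$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Let $v_{-i}$ denote $v$ with entry $i$ deleted. For $v\in\mathcal M$, this vector has entries of both signs, so $v_{-i}+v_iy\neq0$ for every $y\in\Delta_{d-1}$. By compactness, there is an $A>0$ such that
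\begin{equation}\label{eq:A}
A\|v_{-i}+v_iy\|_2^2\geq3\qquad\forall v\in\mathcal M,\ y\in\Delta_{d-1},\ i=1,\dots,d.
\end{equation}
For nonzero $z\in\R^{d-1}_+$, put $s=\sum_jz_j$, $y=z/s$, and $E=\exp(A\|y\|_2^2/2)$. Define
$$ N(z)=s^2\exp(E),\qquad N(0)=0,\qquad G(\lambda)=\prod_{i=1}^dN(\lambda_{-i}). $$
The function $N$ is smooth where $s>0$ and homogeneous of degree two. So $N$ and its first two derivatives are bounded on $\{z\geq0: 0<s\leq1\}$. This gives every claim except the last.

For that claim, differentiate at $z=\lambda_{-i}$ in the direction $v_{-i}$, denoting derivatives by dots. With $\omega=\dot s/s=-v_i/s$, we have $\dot y=(v_{-i}+v_iy)/s$ and $\ddot y=-2\omega\dot y$. Since $|v_i|\leq1$, inequality~\eqref{eq:A} gives $A\|\dot y\|_2^2\geq3\omega^2$. The second derivative of $\ln N=2\ln s+E$ is
$$ -2\omega^2+E\left(A^2\ip{y,\dot y}^2-2A\omega\ip{y,\dot y}+A\|\dot y\|_2^2\right)\geq-2\omega^2+E\left(A\|\dot y\|_2^2-\omega^2\right)\geq0, $$
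where the first inequality completes a square and the second uses $E\geq1$. Summing over $i$ shows that $\ln G$, and hence $G$, is convex along $v$.
\end{proof}

Suppose no spike attains~\eqref{eq:c}, and let $\mathcal M$ be the set of maximizers with $\|v\|_2=1$. Since $\mathcal M=-\mathcal M$, each of its elements has at least two entries of each sign. Take $G$ from Lemma~\ref{lem:bump} and set
$$ B(\lambda)=G(\lambda)+G(u)\|\lambda\|_2^2,\qquad h(\lambda)=\frac c2\|\lambda\|_2^2+\epsilon B(\lambda). $$
Then $\nabla^2B(\lambda)[v,v]\geq2G(u)>0$ for $v\in\mathcal M$. As $\nabla^2B$ is bounded, this form is nonnegative for all $v$ in an open neighborhood of $\mathcal M$ that does not depend on $\lambda$. On the remaining zero-sum vectors with $\|v\|_2=1$, compactness bounds $c-\|v\|_*^2$ below by a positive constant. So for small $\epsilon>0$, we have $\nabla^2h(\lambda)[v,v]\geq\|v\|_*^2$ for all zero-sum $v$ and all $\lambda$ in the relative interior. By continuity, $h$ is admissible. Since $B(e_1)-B(u)=-G(u)/d<0$, it follows that $\delta^\star<\frac c4(1-\frac1d)$. This completes the characterization.

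Finally, we verify the stated special cases. If $d\leq3$, every nonzero zero-sum vector is a spike or the negative of one, so the criterion holds.

Next let $p\leq2$. Since $q/2\geq1$, duality for the $(q/2)$-norm expresses $\|y\|_q^2$ as a maximum of diagonal forms $\sum_iw_iy_i^2$. Let $v$ attain~\eqref{eq:c}, choose a form that is active at $v$, and relabel so that $w_1\geq\dots\geq w_d$. Then $v$ also maximizes $\sum_iw_iy_i^2/\|y\|_2^2$ over nonzero zero-sum $y$, with value $c$. Testing $y=e_1-e_2$ gives $c\geq(w_1+w_2)/2\geq w_2$. If $c=w_2$, the spike $e_1-e_2$ attains~\eqref{eq:c}. Otherwise $c>w_i$ for all $i\geq2$, and the Lagrange condition says that $(c-w_i)v_i$ is independent of $i$. Hence $v_2,\dots,v_d$ share a sign, and $v$ or $-v$ is a spike.

Now let $p>2$ and $d\geq4$, and set $\theta=1-2/p>0$. A spike $v$ has $\|v\|_1=2\max_iv_i<2\|v\|_2$. H\"older's inequality $\|v\|_q\leq\|v\|_1^\theta\|v\|_2^{1-\theta}$ then gives $\|v\|_q^2/\|v\|_2^2<4^\theta$. The vector $(1,1,-1,-1,0,\dots,0)$ has ratio exactly $4^\theta$, so no spike is a maximizer. \hfill$\Box$

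\section{Proof of Theorem~\ref{thm:entmax} -- Near Optimality of Entmax}

Let $\theta=1-2/p\in[0,1]$, so that $2/q=1+\theta$ and $q\theta=2-q$. The Hessian of $h_\alpha$ is diagonal with entries $\lambda_i^{-\theta}$. For $\lambda\in\Delta_d$ with positive entries, H\"older's inequality gives
$$ \|v\|_q^q=\sum_i\left(v_i^2\lambda_i^{-\theta}\right)^{q/2}\lambda_i^{1-q/2}\leq\left(\sum_iv_i^2\lambda_i^{-\theta}\right)^{q/2}. $$
So $h_\alpha$ is admissible. Since $h_\alpha(e_1)-h_\alpha(u)=2\tau_p(d)$, the upper bound follows.

This inequality is tight when $|v_i|=\lambda_i^{1/q}$, but there may be no choice of signs making such a $v$ sum to zero. To absorb the imbalance, we subtract a small convex function. Define $\chi$ on $[0,1]$ by $\chi(0)=\chi'(0)=0$ and
$$ \chi''(t)=\theta\max\left\{1,\ \frac1{1-t}-2\right\},\qquad 0\leq t<1. $$
Then $\chi$ is nonnegative and extends continuously to $t=1$, with
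$$ \chi(1)=\int_0^1(1-t)\chi''(t)\,dt=\theta\int_0^1\max\{s,1-2s\}\,ds=\frac{2\theta}{3}. $$
Hence $\phi(\lambda)=h_\alpha(\lambda)-\sum_i\chi(\lambda_i)$ satisfies $\phi(e_1)-\phi(u)\geq2\tau_p(d)-2\theta/3$. The claimed lower bound follows from Lemma~\ref{lem:max} with $K=\Delta_d$, once we supply the required directions.

\begin{lemma}\label{lem:balance}
Let $\kappa(t)=t^{-\theta}-\chi''(t)$. For each $\lambda\in\Delta_d\setminus\{e_1,\dots,e_d\}$, there is a nonzero zero-sum vector $v$, vanishing outside the support of $\lambda$, with
$$ \sum_{i:\,\lambda_i>0}\kappa(\lambda_i)v_i^2\leq\|v\|_q^2. $$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Discard the zero coordinates and put $a_i=\lambda_i^{1/q}$. Partition the indices into sets $I_+$ and $I_-$ whose sums of $a_i$ are as close as possible. Both sets are nonempty, since there are at least two indices. Label them so that the sums are $A$ and $rA$, respectively, with $0<r\leq1$. Moving an index out of $I_+$ cannot reduce the difference, so
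\begin{equation}\label{eq:atoms}
a_i\geq(1-r)A\qquad\forall i\in I_+.
\end{equation}
Take $v_i=ra_i$ on $I_+$ and $v_i=-a_i$ on $I_-$. These entries sum to zero. With $m_\pm=\sum_{i\in I_\pm}\lambda_i$, we have
\begin{equation}\label{eq:forms}
\sum_iv_i^2\lambda_i^{-\theta}=m_-+r^2m_+,\qquad \|v\|_q^q=m_-+r^qm_+,\qquad m_-^{1/q}\leq rA,
\end{equation}
where the last inequality bounds a $q$-norm by a one-norm. There are two cases.

\medskip
\noindent{\it Case 1: $I_+$ has one element.} Here $A^q=m_+$, so~\eqref{eq:forms} gives $m_-\leq r^qm_+\leq m_+$. Thus $z=r^qm_+/\|v\|_q^q$ lies in $[1/2,m_+]$. Using $\kappa(t)\leq t^{-\theta}$ on $I_-$, we get
$$ \frac{\sum_i\kappa(\lambda_i)v_i^2}{\|v\|_q^2}\leq F(z):=\kappa(m_+)z^{1+\theta}+m_-^{-\theta}(1-z)^{1+\theta}. $$
The function $F$ is convex if $\kappa(m_+)\geq0$ and decreasing otherwise, so it suffices to check the endpoints. First, $F(m_+)\leq m_++m_-=1$. Second, $y\mapsto y^\theta$ has slope at most $\theta$ on $[2,1/m_-]$, so
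$$ \chi''(m_+)\geq\theta\left(\frac1{m_-}-2\right)\geq m_-^{-\theta}-2^\theta. $$
Together with $m_+^{-\theta}\leq2^\theta$, this gives $\kappa(m_+)+m_-^{-\theta}\leq2^{1+\theta}$, that is, $F(1/2)\leq1$.

\medskip
\noindent{\it Case 2: $I_+$ has at least two elements.} By~\eqref{eq:atoms}, we have $r\geq1/2$ and $\|v\|_2^2\geq r^2\sum_{i\in I_+}a_i^2\geq r^2(1-r)A^2$. Since $\chi''\geq\theta$, it suffices by~\eqref{eq:forms} to prove
\begin{equation}\label{eq:goal}
D:=m_-+r^2m_+-(m_-+r^qm_+)^{1+\theta}\leq\theta r^2(1-r)A^2.
\end{equation}
This is trivial for $r=1$, so assume $r<1$. Let $\Phi(y)=y^{1+\theta}$, $\rho=r^q$, and $Z=m_-+\rho m_+\in(\rho,1)$. Then $D$ is the error at $Z$ of linearly interpolating $\Phi$ between $\rho$ and $1$. In terms of second divided differences,
\begin{align}
D&=m_+m_-(1-\rho)^2\,\Phi[\rho,Z,1]\nonumber\\
&\leq m_+m_-(1-\rho)^2\,\Phi[\rho,\rho,1]\nonumber\\
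&=m_+m_-\left(1-(1+\theta)r^{2-q}+\theta r^2\right)
=\theta\,m_+m_-\cdot2\int_r^1(y^{1-q}-y)\,dy,\label{eq:gap}
\end{align}
where the inequality holds because $\Phi''$ is nonincreasing. We bound the integral and the product $m_+m_-$ separately.

For $y=1-s$ with $0\leq s\leq1/2$, concavity of the power $q-1\in[0,1]$ gives $y^{1-q}\leq1+(q-1)(1/y-1)\leq1+(q-1)(s+2s^2)$. Integrating,
\begin{equation}\label{eq:integral}
2\int_r^1(y^{1-q}-y)\,dy\leq\left(1+\tfrac53(q-1)\right)(1-r)^2=\frac{1+2/(3p)}{1-1/p}(1-r)^2\leq8^{1/p}(1-r)^2.
\end{equation}
The last step uses $1+2x/3\leq2^x$ and $1-x\geq4^{-x}$ at $x=1/p\in[0,1/2]$.

Next, split $I_+$ into any two nonempty parts. By~\eqref{eq:atoms}, the sum of $a_i$ over each part is at most $rA$, so $m_+\leq2(rA)^q$. Combining this with $m_-\leq(rA)^q$ and $m_+m_-\leq1/4$ gives
\begin{equation}\label{eq:product}
m_+m_-=(m_+m_-)^{1/p}(m_+m_-)^{1/q}\leq4^{-1/p}\,2^{1/q}\,r^2A^2=2\cdot8^{-1/p}\,r^2A^2.
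\end{equation}
Substituting~\eqref{eq:integral} and~\eqref{eq:product} into~\eqref{eq:gap} yields $D\leq2\theta r^2(1-r)^2A^2$. Since $2(1-r)\leq1$, this proves~\eqref{eq:goal}.
\end{proof}

Every positive entry of such a $\lambda$ lies in $(0,1)$. So the direction from Lemma~\ref{lem:balance} meets both conditions of Lemma~\ref{lem:max}, and $\delta^\star_p(d)\geq\tau_p(d)-\theta/3$. \hfill$\Box$

\end{document}
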